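\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Scalable Clustering: A Short Proof and a Correction of the Accuracy Guarantee for Gaussian Mixtures with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SCRLM algorithm of Zhou, Gallivan and Barbu clusters large samples from a Gaussian mixture with outliers. Their main theorem bounds from below the probability that every label is recovered. This paper gives a self-contained proof in about a page, from one distance estimate and one count. The count also shows that the bound is false as printed for some parameters, because a cluster with a single observation is taken for an outlier. After one coefficient is corrected, the bound holds for all parameters, with a better dependence on the dimension. The printed bound follows unchanged whenever slightly more than $(m/a)\log(2m/a)$ observations lie outside the subsample, where $a/m$ is the lower bound on the cluster weights. This threshold cannot be lowered by any constant factor.
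\end{abstract}

\section{Introduction}
\label{sec:intro}

Large image collections contain many object categories, together with background images that belong to none of them. \citet{zgb} modeled such data by a Gaussian mixture model (GMM) with outliers and proposed Scalable Clustering by Robust Loss Minimization (SCRLM) to recover the labels. Their Theorem~1 concerns $N$ observations in dimension $p$, a subsample of size $n$, and $m$ clusters of weight at least $a/m$. It states that, for a suitable bandwidth, SCRLM has $100\%$ accuracy with probability at least
\begin{equation}\label{eq:old}
1-10N^2e^{-p/128}-me^{-na/m}-2me^{-p/128}-me^{-a(N-1)/m}.
\end{equation}

Their proof passes through twelve auxiliary statements. It treats four kinds of pairs of observations separately, and then derives probability bounds for the loss at outliers and at inliers. Most of this can be avoided by regarding each outlier as a group of size one. Only two kinds of pairs remain, and a single event determines the output of the algorithm: every ball that it examines is exactly one group. No probability bound for the loss is needed.

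This paper makes the following contributions:
\begin{enumerate}
\item A short proof of the guarantee is given. It uses no lemma of \citet{zgb}, and its only analytic input is the moment generating function of a $\chi^2$ variable.
\item The bound \eqref{eq:old} is shown to be false in full generality. It becomes true for all parameters when the coefficient $m$ of its last term is replaced by $na$. Its two terms in $p$ can also be reduced to $nNe^{-p/75}$.
\item The bound \eqref{eq:old} is proved as printed when $N-n-1\ge(m/a)\log(2m/a)$. It is also proved for all $n\le N$ if an observation that is alone in its cluster is scored as an outlier.
\end{enumerate}

Section~\ref{sec:literature} reviews the work on which the argument rests. Section~\ref{sec:scrlm} describes the model and the algorithm and states the guarantees. Section~\ref{sec:ex} shows by examples that the correction is necessary, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

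\section{Literature Reviews}
\label{sec:literature}

Provably efficient learning of separated Gaussian mixtures goes back to \citet{dasgupta}. \citet{ds} used the concentration of pairwise distances to analyze a two-round EM algorithm. \citet[Section~3.4]{ak} showed that, for separated spherical Gaussians, a suitable ball around a sample point contains exactly its cluster, so that the clusters can be removed one at a time. The proof below rests on this principle.

The truncated quadratic loss was used by \citet{lb} for a GMM with a uniform background. Their algorithm stops when the selected ball contains only one observation. The stopping rule of SCRLM will be read in the same way.

The closest work is \citet{zgb}, to which the model, the algorithm and the form of the guarantee are due. The union bound over pairwise distances, with the thresholds $3/4$ and $5/4$, is taken from their Proposition~1 and the corollaries before it. The probability that the subsample misses a cluster appears in their Lemma~2. All comments here refer to the arXiv text of February 2023; no later version has been compared.

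The other ingredients are classical. The tail bound is an instance of the method of \citet{chernoff}. The need to observe every cluster twice is a form of the double Dixie cup problem of \citet{ns}, who showed that two complete sets of $m$ coupons take $m\log m+m\log\log m+O(m)$ draws on average.

In summary, none of the tools is new. What is added is a shorter route through them, and the correction that this route reveals. The original proof is the only earlier one known to the author.

\section{Scalable Clustering by Robust Loss Minimization}
\label{sec:scrlm}

The model of \citet{zgb} is built from the following independent variables. The labels $l_1,\dots,l_N$ take the value $k\in\{-1,1,\dots,m\}$ with probability $w_k$. The centers $\bmu_1,\dots,\bmu_m$ and the noise vectors $\bz_1,\dots,\bz_N$ have law $\N(\mathbf 0,I_p)$. For given $\sigma_1,\dots,\sigma_m>0$, the observations are
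\[
\bx_i=\begin{cases}
\bmu_k+\sigma_k\bz_i & \text{if } l_i=k>0 \quad\text{(a positive)},\\
\bz_i & \text{if } l_i=-1 \quad\text{(an outlier)}.
\end{cases}
\]
As in their analysis, all probabilities include the randomness of the centers. An output has \emph{$100\%$ accuracy} if it equals $(l_1,\dots,l_N)$ after a permutation of $\{1,\dots,m\}$. Any other output is a \emph{failure}.

\subsection{Robust Loss Function}

For a bandwidth $\rho$, let $F=2.5$, $R=\rho\sqrt{pF}$ and
\[
L(\bx;\rho)=\sum_{i=1}^N\min\left(\frac{\|\bx_i-\bx\|^2}{p\rho^2}-F,\,0\right).
\]
The $i$-th term is negative if $\|\bx_i-\bx\|<R$ and zero otherwise.

\medskip
\noindent\textbf{Algorithm 1} (SCRLM, \citealp{zgb}).
\begin{enumerate}
\item Draw a uniformly random set $S\subset\{1,\dots,N\}$ of size $n$, independently of the data. Its elements are the initial candidates.
\item Repeat at most $T$ times, while candidates remain: take a candidate $j$ that minimizes $L(\bx_j;\rho)$. If $L(\bx_j;\rho)\ge-F$, go to Step~3. Otherwise make $\bx_j$ the next center and delete all candidates $i$ with $\|\bx_i-\bx_j\|<R$.
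\item Label each observation with the number of its nearest center. If no center is at distance less than $R$, label it $-1$.
\end{enumerate}

\subsection{Theoretical Guarantees}

The following notation is used throughout.
\begin{itemize}
\item $C_k=\{i:l_i=k\}$, $k=1,\dots,m$: the \emph{clusters}
\item $G_j$: the \emph{group} of $j$, equal to $C_{l_j}$ for a positive and to $\{j\}$ for an outlier
\item $B_j=\{i:\|\bx_i-\bx_j\|<R\}$: the \emph{ball} of $j$
\item \emph{visible} cluster: a cluster that meets $S$ and has at least two elements
\item $q$: the probability that some nonempty cluster is not visible
\end{itemize}

\begin{assumption}\label{as}
$\max_k\sigma_k\le\rho<\sqrt{0.6}$, $T\ge m$, and $w_1,\dots,w_m\ge a/m$ for some $a>0$.
\end{assumption}

These are the hypotheses of the original theorem. The condition $T\ge m$ is implicit there, since the algorithm returns at most $T$ clusters.

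\begin{theorem}\label{thm}
Under Assumption~\ref{as}, for all $p$ and all $1\le n\le N$, SCRLM has $100\%$ accuracy with probability at least
\begin{equation}\label{eq:new}
1-nNe^{-p/75}-me^{-na/m}-na\,e^{-a(N-1)/m}.
\end{equation}
The last term may be deleted in either of the following cases:
\begin{itemize}
\item[(i)] $N-n-1\ge\frac ma\log\frac{2m}a$;
\item[(ii)] an observation that is alone in its cluster is scored as an outlier.
\end{itemize}
In each of these cases, and also whenever $p\le128a(N-1)/m$, the bound \eqref{eq:old} holds as printed.
\end{theorem}

The proof is in Appendix~\ref{sec:C}. Condition (i) is mild at the scale for which SCRLM was designed. For $N=10^6$, $m=10^3$ and $a=0.8$, it allows the subsample to contain $99\%$ of the data.

The proof also gives the two-sided estimate
\begin{equation}\label{eq:exact}
|\PP(\text{failure})-q|\le nNe^{-p/75},
\end{equation}
in which $q$ does not depend on $p$. Hence, with the other parameters fixed, \eqref{eq:old} is valid in every dimension if and only if $q\le me^{-na/m}+me^{-a(N-1)/m}$.

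Theorem~\ref{thm} has the following companion, which replaces Corollary~1 of \citet{zgb} and is also proved in Appendix~\ref{sec:C}.

\begin{corollary}\label{cor}
Let $0<\delta<1$ and $n_0=\lceil\frac ma\log\frac{4m}\delta\rceil$. Under Assumption~\ref{as}, if
\[
p\ge75\log\frac{2nN}{\delta},\qquad n\ge n_0,\qquad N\ge2n_0,
\]
then SCRLM fails with probability at most $\delta$.
\end{corollary}

\subsection{Computational Complexity}

The correction does not increase the subsample size. The algorithm needs at most $nN$ distances, so with $n=n_0$ and fixed $a$ and $\delta$ its cost is still the $O(mpN\log m)$ found by \citet{zgb}.

\section{Examples}
\label{sec:ex}

This section shows that \eqref{eq:old} cannot be proved without a restriction. It is not used in the proof of Theorem~\ref{thm}. All examples have $\sigma_k=\rho=1/2$ and $T\ge m$.

\subsection{Comparison of Actual and Stated Accuracy}

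\textbf{One cluster.} Take $m=1$, $a=w_1=0.1$, $n=N=30$ and $p=2000$. Then \eqref{eq:old} equals
\[
1-9002e^{-15.625}-e^{-3}-e^{-2.9}>0.893.
\]
SCRLM never reports exactly one positive. Indeed, a center has loss below $-F$, so a second observation lies at distance less than $R$ from it, and both get positive labels. But the sample contains exactly one positive with probability $30\cdot0.1\cdot0.9^{29}>0.141$. The probability of $100\%$ accuracy is therefore below $0.859$.

\medskip
\noindent\textbf{Many clusters.} Take $m=1000$, $a=1$, $w_k=1/m$, $n=N=13000$ and $p=4000$. These values satisfy the conditions of Corollary~1 of \citet{zgb} with $\delta=0.01$, which promises failure probability at most $0.01$. By the Bonferroni inequality, some cluster has exactly one element with probability at least
\[
N\Big(1-\frac1m\Big)^{N-1}-\binom m2\frac{N(N-1)}{m^2}\Big(1-\frac2m\Big)^{N-2}>0.0292-0.0005.
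\]
By \eqref{eq:exact}, the failure probability exceeds $0.028$.

\medskip
The gap in the original argument is in its Proposition~4. There Proposition~3, which holds for an index fixed in advance, is applied to an index of $S$ chosen because its label is $k$. After that choice the other $N-1$ labels no longer have their original joint law. The probability that $C_k$ consists of a single element of $S$ is $nw_k(1-w_k)^{N-1}$, and the factor $nw_k$ was lost.

\subsection{Tightness of the Condition on the Sample Size}

Fix $0<c<1$. For an integer $K\to\infty$, take $m=1$, $a=w_1=1/K$, $n=4K$ and $N=n+\lfloor cK\log 2K\rfloor$. Put $u=(2K)^{-c}$, so that $1/K=o(u)$. Since $(1-a)^n=e^{-4}(1+O(1/K))$ and $(1-a)^{N-n}=u+o(u)$,
\begin{align*}
q=(1-a)^n-(1-a)^N+na(1-a)^{N-1}&=e^{-4}(1+3u+o(u)),\\
e^{-na}+e^{-a(N-1)}&=e^{-4}(1+u+o(u)).
\end{align*}
By \eqref{eq:exact}, the bound \eqref{eq:old} fails when $K$, and then $p$, are large enough. Thus the right side of condition (i) cannot be multiplied by any constant smaller than one.

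\section{Conclusion}
\label{sec:conc}

Outside an event of probability at most $nNe^{-p/75}$, SCRLM returns exactly the clusters that meet the subsample and contain at least two observations. Its accuracy guarantee is therefore a coupon collector estimate. This gives the original bound under a mild condition, and a corrected bound for all parameters.

The argument uses the loss only to test whether a ball contains a second observation. It does not explain the benefit of choosing the candidate of smallest loss. That benefit would have to be studied in lower dimensions, where balls and groups differ.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIALS}
\end{center}
Appendix~\ref{sec:A} proves the $\chi^2$ tail bound. Appendix~\ref{sec:B} shows that the balls are the groups and deduces the output of the algorithm. Appendix~\ref{sec:C} completes the proofs of Theorem~\ref{thm} and Corollary~\ref{cor}.

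\begin{thebibliography}{9}
\bibitem[Arora and Kannan(2005)]{ak}
Arora, S. and Kannan, R. (2005). Learning mixtures of separated nonspherical Gaussians. \emph{Annals of Applied Probability} 15(1A), 69--92.

\bibitem[Chernoff(1952)]{chernoff}
Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics} 23, 493--507.

\bibitem[Dasgupta(1999)]{dasgupta}
Dasgupta, S. (1999). Learning mixtures of Gaussians. In \emph{40th Annual Symposium on Foundations of Computer Science}, 634--644.

\bibitem[Dasgupta and Schulman(2007)]{ds}
Dasgupta, S. and Schulman, L. (2007). A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. \emph{Journal of Machine Learning Research} 8, 203--226.

\bibitem[Liu and Barbu(2018)]{lb}
Liu, S. and Barbu, A. (2018). Unsupervised learning of GMM with a uniform background component. arXiv:1804.02744.

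\bibitem[Newman and Shepp(1960)]{ns}
Newman, D. J. and Shepp, L. (1960). The double Dixie cup problem. \emph{American Mathematical Monthly} 67, 58--61.

\bibitem[Zhou et~al.(2023)]{zgb}
Zhou, Y., Gallivan, K. A. and Barbu, A. (2023). Scalable clustering: Large scale unsupervised learning of Gaussian mixture models with outliers. arXiv:2302.14599.
\end{thebibliography}

\appendix

\section{Preliminaries}
\label{sec:A}

\begin{lemma}\label{lem}
If $Q\sim\chi^2_p$, then $\PP(Q\ge\frac54p)$ and $\PP(Q\le\frac34p)$ are both at most $e^{-p/75}$.
\end{lemma}

\begin{proof}
For $s<1/2$, $\mathbb Ee^{sQ}=(1-2s)^{-p/2}$. Markov's inequality with $s=1/10$ and $s=-1/6$ bounds the two probabilities by $(\frac54e^{-1/4})^{p/2}$ and $(\frac34e^{1/4})^{p/2}$. Both $\frac14-\log\frac54=0.0268\ldots$ and $\log\frac43-\frac14=0.0376\ldots$ exceed $2/75$.
\end{proof}

\section{Proof of Key Propositions}
\label{sec:B}

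Assumption~\ref{as} is in force from now on. Let $E$ be the event that $B_j=G_j$ for all $j\in S$.

\begin{proposition}[Balls are groups]\label{prop:balls}
$\PP(E)\ge1-nNe^{-p/75}$.
\end{proposition}

\begin{proof}
Condition on $S$ and the labels, but not on the centers. For $i\ne j$, the difference $\bx_i-\bx_j$ has law $\N(\mathbf 0,vI_p)$ for some $v>0$, so $\|\bx_i-\bx_j\|^2/v\sim\chi^2_p$.

If $i\in G_j$, the common center cancels. Then $v\le2\rho^2$, so $R^2=2.5p\rho^2\ge\frac54pv$.

If $i\notin G_j$, then $\bx_i$ and $\bx_j$ are independent and their coordinates have variance at least $1$. Then $v\ge2$, so $R^2<1.5p\le\frac34pv$.

In both cases, by Lemma~\ref{lem}, the sets $B_j$ and $G_j$ disagree about $i$ with probability at most $e^{-p/75}$. Both contain $j$. Summing over $j\in S$ and $i\ne j$ gives the result.
\end{proof}

The next step involves no probability.

\begin{proposition}[Output of SCRLM]\label{prop:output}
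On $E$, SCRLM gives each visible cluster its own positive label and labels all other observations $-1$.
\end{proposition}

\begin{proof}
The $j$-th term of $L(\bx_j;\rho)$ is $-F$, and any other term is negative if its index is in $B_j$ and zero otherwise. Hence, for $j\in S$,
\[
L(\bx_j;\rho)<-F\iff|B_j|\ge2\iff G_j\text{ is a visible cluster}.
\]
So Step~2 continues as long as a candidate from a visible cluster remains. Each round picks such a candidate and deletes exactly the candidates in its cluster. Since $T\ge m$, the centers consist of one observation from each visible cluster. Their balls are these disjoint clusters, so Step~3 assigns the stated labels.
\end{proof}

\section{Proofs of Theorem~\ref{thm} and Corollary~\ref{cor}}
\label{sec:C}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Proposition~\ref{prop:output}, on $E$ the algorithm fails exactly when some nonempty cluster is not visible. With Proposition~\ref{prop:balls}, this gives \eqref{eq:exact}.

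Condition on $S$. Each index belongs to $C_k$ independently with probability $w_k$. The cluster is not visible exactly when it misses $S$ or consists of one element of $S$. This has probability $f(w_k)$, where
\[
f(w)=(1-w)^n+nw(1-w)^{N-1}.
\]
Adding indices to a visible cluster keeps it visible, so $f$ is nonincreasing on $[0,1]$. With $\alpha=a/m$, it follows that
\[
q\le mf(\alpha)\le me^{-n\alpha}+na\,e^{-(N-1)\alpha},
\]
which proves \eqref{eq:new}.

In case (i), $(1-\alpha)^{N-n-1}\le e^{-\alpha(N-n-1)}\le\alpha/2$. Since $1-\alpha\le e^{-\alpha-\alpha^2/2}$,
\[
f(\alpha)\le(1-\alpha)^n\big(1+n\alpha^2/2\big)\le e^{-n\alpha}.
\]
In case (ii), a failure on $E$ requires a cluster that misses $S$, which has probability at most $me^{-n\alpha}$. So in both cases the last term of \eqref{eq:new} can be deleted, and \eqref{eq:old} follows from $nNe^{-p/75}\le N^2e^{-p/128}$.

Finally, $a\le w_1+\dots+w_m\le1$. If $p\le128a(N-1)/m$, the last term of \eqref{eq:new} is therefore at most $Ne^{-p/128}$, and \eqref{eq:old} follows again.
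\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Given $S$, fix two disjoint sets of $n_0$ indices, the first contained in $S$. A cluster that meets both is visible, so $q\le2me^{-n_0a/m}\le\delta/2$. The condition on $p$ gives $nNe^{-p/75}\le\delta/2$, and \eqref{eq:exact} completes the proof.
\end{proof}

\end{document}
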